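\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Sdet}{\operatorname{Sdet}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\F}{{\cal F}}

\begin{document}

\title{On a derivation by moments of the $\sigma$-model density of complex
$K$-matrix eigenvalues for broken time-reversal invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short derivation of Fyodorov's formula for the mean density of complex
eigenvalues of the Wigner reaction matrix in an absorbing medium with broken
time-reversal invariance, for any number $M$ of equivalent channels at the band
centre. As in the original work, the nonlinear $\sigma$-model description is
assumed. We use its generating function with matrix sources and its known
two-point function, with a bounded, smooth, normalized order parameter function.
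The scattering matrix $S$ at perfect coupling can then be taken isotropic, so that
$\langle|\Tr S^n|^2\rangle$ is a moment of the eigenvalue density for every
$n\ge M$. One residue gives these moments, and integration by parts gives the
formula. No Fourier transform or continuation across a cut is needed.
\end{abstract}

\section{Introduction}

Let waves be scattered by a disordered or chaotic medium with an $N\times N$
random Hamiltonian $H$, through a lead carrying $M$ open channels. In the
Heidelberg approach \cite{VWZ,FS} the scattering is encoded in the Wigner
reaction matrix
\begin{equation}
K=W^\dagger\frac{1}{E+i\alpha-H}W,\qquad
W^\dagger W=\diag(\gamma_1,\dots,\gamma_M).
\end{equation}
Here $\gamma_c>0$ are the couplings and $\alpha>0$ describes absorption. One lets
$N\to\infty$ with $M$ and $y=2\pi\alpha/\Delta$ fixed, where $\Delta$ is the mean
level spacing. With absorption $(K-K^\dagger)/2i$ is negative definite, and the
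eigenvalues of $K$ are $u_c-iv_c$ with $v_c>0$. Our subject is their mean density
\begin{equation}
\rho_M(u,v)=\av{\sum_{c=1}^M\delta(u-u_c)\,\delta(v-v_c)}.
\end{equation}
The physical background is reviewed in \cite{FSS,FSav}.

Suppose that time-reversal invariance is broken, that the medium is described by
Efetov's nonlinear $\sigma$-model \cite{Efetov}, and that the lead is point-like.
The medium then enters only through its order parameter function (OPF)
$\F(\lambda,\lambda_1)$ at the contact. Take $E=0$ and $\gamma_c=\gamma$, in units
where $\av{K}=-i\gamma$. In this setting
\begin{equation}\label{rho}
\rho_M(u,v)=\frac1{4\pi}\left(\frac{\partial^2}{\partial u^2}
+\frac{\partial^2}{\partial v^2}\right)\Phi_M(x),\qquad
x=\frac{u^2+v^2+\gamma^2}{2\gamma v},
\end{equation}
where
\begin{equation}\label{Phi}
\Phi_M(x)=\frac{(-1)^{M-1}}{(M-1)!}\int_{-1}^1d\lambda\,(x-\lambda)^M
\frac{\partial^{M-1}}{\partial x^{M-1}}\frac{\F(\lambda,x)}{(x-\lambda)^2}.
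\end{equation}
For $M=1$ this goes back to \cite{MF}. The general formula was announced in
\cite{FST}, where it was used to find the density of resonances, and was derived
by Fyodorov \cite{F}.

The derivation in \cite{F} extends a method of \cite{SSF}, and the recent review
\cite{FSav} refers to the same strategy. It starts from the known correlation
function
\begin{equation}\label{C}
C(z)=\av{\left|\Tr(z-K)^{-1}\right|^2},\qquad z=p+iq,\quad q>0 .
\end{equation}
This is Fourier transformed in $p$ and continued to negative $q$. The jump across
the cut is transformed back, and a double binomial sum is evaluated. Finally two
singular terms must cancel, which is checked for $M=1$. Remark~2 of \cite{F} gives
a quicker substitution rule, justified there by its agreement with the longer
calculation.

Here we read the density from the Taylor coefficients of $C$. The argument also
gives the normalization for all $M$, and shows why correlations between different
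eigenvalues drop out. For that point we use the $\sigma$-model with matrix sources,
whereas \cite{F} quotes only its result for (\ref{C}). Some such input is needed,
since for general random matrices $C$ does not determine $\rho_M$ (Remark~1).
Like \cite{F}, we work within the $\sigma$-model and do not prove its validity for
a microscopic Hamiltonian.

Several ingredients are borrowed. The decoupling of high powers of eigenvalues is
due to Rains \cite{Rains}, and was extended to radially symmetric point processes
in \cite{HKPV}. The form of the joint eigenvalue density of an isotropic matrix
appears in \cite[Remark 2.3]{KK}. Isotropy at perfect coupling is familiar for
chaotic cavities \cite{BB} and, for one channel, for the general $\sigma$-model
\cite{FSS}. We verify it in the standard rational coordinates on the $Q$-manifold,
see \cite{Z}. Our contribution is to combine these facts into a proof of
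(\ref{rho}).

\section{Derivation of the density}

\subsection{The method for an isotropic ensemble}\label{method}

By rescaling $K$ we may take $\gamma=1$. The scattering matrix
$S=(1-iK)(1+iK)^{-1}$ has norm less than one and satisfies
\begin{equation}\label{cayley}
(z-K)(1+S)=(z+i)(1-\zeta S),\qquad \zeta=\frac{i-z}{i+z}.
\end{equation}
In this subsection we suppose that $S$ is \emph{isotropic}: $US$ has the same law
as $S$ for every unitary $U$. Denote the eigenvalues of $S$ by $s_c$, write
$\ln_+=\max(\ln,0)$, and put
\begin{equation}
m_n=\av{|\Tr S^n|^2},\qquad
\Psi(r)=\av{\sum_{c=1}^M\ln_+\frac{|s_c|^2}{r}}.
\end{equation}

The function $\Psi$ is the potential of the density. Indeed, the overall phase of
$S$ is uniform, so Jensen's formula gives
$\av{\ln|\det(1-\zeta S)|^2}=\Psi(|\zeta|^{-2})$. At $z=u-iv$ we have
\begin{equation}
|\zeta|^{-2}=r(x):=\frac{x-1}{x+1}.
\end{equation}
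Since $\frac1{4\pi}\nabla^2\ln|\det(z-K)|^2$ is the counting measure of the
eigenvalues, (\ref{cayley}) yields, in the sense of distributions,
\begin{equation}\label{pot}
\rho_M(u,v)=\frac1{4\pi}\nabla^2\,\Psi(r(x)),\qquad x>1 .
\end{equation}

The numbers $m_n$ are contained in $C$. For $q>0$ we have $t:=|\zeta|^2<1$, and by
(\ref{cayley})
\[
\Tr(z-K)^{-1}=\frac M{z+i}+\ell'(z),\qquad
\ell(z)=\ln\det(1-\zeta S)=-\sum_{n\ge1}\frac{\zeta^n}{n}\Tr S^n .
\]
Using $|\ell'|^2=\frac14\nabla^2|\ell|^2$ and the uniform phase once more, we get
\begin{equation}\label{Cseries}
C(z)=\frac{M^2}{|z+i|^2}+\frac14\nabla^2\sum_{n\ge1}\frac{m_n}{n^2}\,t^n .
\end{equation}

The link between the two is the identity
\begin{equation}\label{key}
\int_0^1\Psi(r)\,r^{n-1}dr=\frac1{n^2}\av{\sum_{c=1}^M|s_c|^{2n}}
=\frac{m_n}{n^2}\qquad\text{for } n\ge M .
\end{equation}
The first equality is $\int_0^a r^{n-1}\ln(a/r)\,dr=a^n/n^2$. For the second we may
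assume that $S$ has a density $P$ with $P(US)=P(S)$: add $\epsilon$ times an
independent complex Ginibre matrix, and let $\epsilon\to0$ at the end. Write
$S=VRV^\dagger$, with $V$ unitary and $R$ upper triangular with diagonal
$s_1,\dots,s_M$. By the standard Jacobian of the Schur decomposition
(see \cite[Remark 2.1]{KK}), the law of $(R,V)$ is proportional to
\[
P(RV^\dagger)\prod_{a<b}|s_a-s_b|^2\,dR\,dV ,
\]
with $dR$ flat and $dV$ the Haar measure. Multiply row $c$ of $R$ by $e^{i\theta}$.
This preserves $P(RV^\dagger)\,dR$ and turns the product into a trigonometric
polynomial in $\theta$ of degree at most $M-1$. For $b\ne c$ it multiplies
$s_c^n\bar s_b^{\,n}$ by $e^{in\theta}$. Averaging over $\theta$ therefore gives
$\av{s_c^n\bar s_b^{\,n}}=0$ when $n\ge M$, which proves (\ref{key}).

\subsection{Application to systems with broken time-reversal invariance}

We first state what is taken from the $\sigma$-model. From now on $K$ is the
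limiting random matrix, with $(K-K^\dagger)/2i<0$.

\medskip\noindent
(I) \emph{The mapping} \cite{VWZ,FS,Efetov}. Averages of ratios of determinants are
obtained by replacing the local Green function by $-iQ$:
\begin{equation}\label{map}
\av{\Sdet^{-1}(Z-\hat K)}=\int dQ\,F(Q)\,\Sdet^{-1}(Z+iQ).
\end{equation}
Here $\hat K$ is block diagonal. It has $k$ bosonic and $k$ fermionic copies of $K$
in the retarded sector, and as many copies of $K^\dagger$ in the advanced sector.
Let $\Lambda=\pm1$ on these two sectors. The source $Z$ is block diagonal and close
to $i\Lambda$, with otherwise arbitrary complex $M\times M$ blocks. The
$4k\times4k$ supermatrix $Q$ runs over Efetov's manifold of conjugates of
$\Lambda$, so $Q^2=1$, and it acts trivially on the channel index. The weight
$F(Q)$ is the OPF.

\medskip\noindent
(II) \emph{The two-point function.} For $k=1$ one has
$F(Q)=\F(\lambda,\lambda_1)$. We take $\F$ bounded and smooth on
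$[-1,1]\times[1,\infty)$, with the usual normalization $\F(1,1)=1$. The evaluation
of (\ref{C}) in the model is known from \cite{FS} and \cite[Appendix B]{FSS}:
\begin{equation}\label{Csigma}
C(z)=\frac{M^2}{|z+i|^2}+\frac14\nabla^2J,
\end{equation}
\begin{equation}\label{J}
J=\int_{-1}^1d\lambda\int_1^\infty d\lambda_1\,T(\lambda,\lambda_1)
\left[\left(\frac{\xi+\lambda}{\xi+\lambda_1}\right)^M-1\right],
\end{equation}
where
\[
T(\lambda,\lambda_1)=\frac{\F(\lambda,\lambda_1)}{(\lambda_1-\lambda)^2},\qquad
\xi=\frac{p^2+q^2+1}{2q}=\frac{1+t}{1-t}.
\]
This is also the starting point of \cite{F}.\footnote{See Eqs.~(14)--(16) and (31)
there; a factor $q$ is missing in (16). Equation numbers of \cite{F} refer to the
arXiv version.} We have subtracted $1$ in order to put $\nabla^2$ outside the
integral. The bracket is $O((\lambda_1-\lambda)/\lambda_1)$ uniformly for complex
$|t|<1$, so $J$ converges and may be expanded in $t$ under the integral sign.

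\medskip
\emph{Isotropy.} Write $Z=i\Lambda(1+D)^{-1}(1-D)$, where $D=\diag(A,B)$ is small
and $A,B$ are its retarded and advanced parts. The matrix version of
(\ref{cayley}) is
\[
Z+iX=i(1+D)^{-1}(1-DY)(\Lambda+X),\qquad Y=(\Lambda-X)(\Lambda+X)^{-1}.
\]
For $X=i\hat K$ we have $Y=\diag(S,S^\dagger)$ and $\Sdet(\Lambda+X)=1$. For $X=Q$
the relations $\Lambda(\Lambda\pm Q)=\pm(\Lambda\pm Q)Q$ give $\Lambda Y=-Y\Lambda$,
so $Y$ has only off-diagonal blocks $Y_{+-},Y_{-+}$. Thus (\ref{map}) becomes
\begin{multline}\label{gen}
\av{\Sdet^{-1}(1-AS)\,\Sdet^{-1}(1-BS^\dagger)}\\
=\int dQ\,F(Q)\,\Sdet^{-1}(\Lambda+Q)\,\Sdet^{-1}(1-AY_{+-}BY_{-+}),
\end{multline}
the integrand being extended by continuity to points where $\Lambda+Q$ is singular.
A unitary $U$ acting on the channels commutes with $Y_{+-}$. Hence the substitution
$(A,B)\to(AU,U^{-1}B)$ leaves the right side unchanged, while on the left it
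replaces $S$ by $US$. As $k$ varies, the left side generates all joint moments of
the entries of the bounded matrices $S$ and $S^\dagger$. So $S$ is isotropic. (If
(I) is granted only for $k=1$, we may still take $S$ isotropic without changing $C$
or $\rho_M$; see Appendix~A.)

\medskip
\emph{Moments.} By (\ref{Cseries}) and (\ref{Csigma}), the difference
$J-\sum_nm_nt^n/n^2$ is harmonic in the disc $|\zeta|<1$. It is also radial, hence
constant. So $m_n/n^2$ is the coefficient of $t^n$ in $J$.

To extract it, substitute $t=1/r$ in Cauchy's formula and write $r=r(x)$ with $x$
complex. Then $\xi=-x$, and the only pole is at $x=\lambda_1$. For $n\ge1$,
\begin{equation}\label{res}
[t^n]\left(\frac{\xi+\lambda}{\xi+\lambda_1}\right)^M
=\mathop{\rm Res}_{x=\lambda_1}\left(\frac{x-\lambda}{x-\lambda_1}\right)^M
r(x)^{n-1}r'(x).
\end{equation}
Together with (\ref{key}) this says that
\begin{multline}\label{weak}
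\int_0^1\Psi(r)f(r)\,dr\\
=\int_{-1}^1d\lambda\int_1^\infty dx\,\frac{T(\lambda,x)}{(M-1)!}\,
\frac{\partial^{M-1}}{\partial x^{M-1}}\Big[(x-\lambda)^Mf(r(x))\,r'(x)\Big]
\end{multline}
for $f(r)=r^{n-1}$, $n\ge M$.

Both sides are continuous in the norm $\|f\|$ of $C^{M-1}[0,1]$. Indeed $\Psi$ is
integrable, and since $r^{(j)}(x)=O(x^{-j-1})$ for $j\ge1$, the integrand on the
right is $O\big(\|f\|\,x^{-2}(x-\lambda)^{-1}\big)$. Hence (\ref{weak}) holds for
every smooth $f$ with compact support in $(0,1)$: approximate $f^{(M-1)}$ uniformly
by polynomials and integrate $M-1$ times from $0$. For such $f$ we integrate by
parts without boundary terms, and the right side becomes
$\int_1^\infty\Phi_M(x)f(r(x))r'(x)\,dx$. As $\Psi$ and $\Phi_M$ are continuous,
\begin{equation}\label{final}
\Psi(r(x))=\Phi_M(x),\qquad x>1 .
\end{equation}
Inserting this in (\ref{pot}) gives (\ref{rho}).

\medskip
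\emph{Normalization.} It remains to exclude a point mass at $x=1$, that is, at
$s_c=0$. As $r\to0$, the ratio $\Psi(r)/\ln(1/r)$ tends to the mean number of
nonzero $s_c$, by bounded convergence. On the other hand, the terms of (\ref{Phi})
in which $\F$ is differentiated stay bounded as $x\to1$. Since
$\F(\lambda,x)=1+O(x-\lambda)$,
\[
\Phi_M(x)=M\int_{-1}^1\frac{\F(\lambda,x)}{x-\lambda}\,d\lambda+O(1)
=M\ln\frac1{r(x)}+O(1).
\]
By (\ref{final}), all $M$ eigenvalues $s_c$ are nonzero almost surely. We have
proved the following.

\medskip\noindent
{\bf Theorem.} \emph{Let $M\ge1$ equivalent channels with coupling $\gamma>0$ be
attached at $E=0$ to an absorbing medium with broken time-reversal invariance.
Suppose that $K/\gamma$ has the $\sigma$-model description (I), (II), where $k=1$
suffices in (I). Then the mean eigenvalue density in $v>0$ is given by (\ref{rho})
and (\ref{Phi}) for $(u,v)\ne(0,\gamma)$. That point carries no mass, so this
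density integrates to $M$.}

\medskip
We add three comments, none of which is needed for the proof.

\medskip\noindent
{\bf Remark 1.} The passage from $C$ to $\rho_M$ cannot be independent of the
ensemble. Take distinct $a,b\in(0,1)$. Let $\eta_a$ equal $1,\sqrt a,a$ with
probabilities $\frac14,\frac12,\frac14$, let $\theta$ be an independent uniform
phase, and put $S=\frac12e^{i\theta}\eta_a\diag(1,b)$. Its eigenvalues are always
distinct, and
\[
m_n=\frac{(1+a^n)^2(1+b^n)^2}{4^{n+1}},\qquad
\av{|s_1|^2+|s_2|^2}=\frac{(1+a)^2(1+b^2)}{16}.
\]
Formula (\ref{Cseries}) needs only the uniform phase. So exchanging $a$ and $b$
preserves $C$ but changes the density.

In \cite{F} the terms of $C$ involving two different eigenvalues are discarded
because, in each realization, they have no jump across the cut. The example shows
that this need not survive averaging. In the isotropic case (\ref{key}) supplies
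the justification: those terms affect only $m_1,\dots,m_{M-1}$.

\medskip\noindent
{\bf Remark 2.} The method also covers pairwise distinct couplings, given the
corresponding form of (II). Put $x_c=(u^2+v^2+\gamma_c^2)/(2\gamma_cv)$.
Appendix~B shows that (\ref{rho}) then holds with $\Phi_M$ replaced by
\begin{equation}\label{noneq}
\Phi(x_1,\dots,x_M)=\sum_{c=1}^M\int_{-1}^1d\lambda\,
\frac{\F(\lambda,x_c)}{x_c-\lambda}\prod_{b\ne c}\frac{x_b-\lambda}{x_b-x_c},
\end{equation}
away from the points $(0,\gamma_c)$, which carry no mass. For $M=2$ this is
Eq.~(32) of \cite{F}, once the last two denominators there are read as
$x_1-\lambda$ and $x_2-\lambda$.

\medskip\noindent
{\bf Remark 3.} Both order parameter functions considered in \cite{F} meet the
conditions in (II). At the edge of a semi-infinite wire \cite{SO},
$\F=K_0(a)\,bI_1(b)+aK_1(a)I_0(b)$, where $a=\kappa\sqrt{(\lambda_1+1)/2}$,
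$b=\kappa\sqrt{(\lambda+1)/2}$ and $\kappa>0$ measures the absorption. This is
bounded, it is smooth because it is even in $b$, and $\F(1,1)=1$ is the Wronskian
identity. For a chaotic cavity $\F=e^{-y(\lambda_1-\lambda)}$. Since
$\nabla^2=v^{-2}\partial_x(x^2-1)\partial_x$ on functions of $x$, the cavity
densities for one and two channels are
\begin{align*}
\rho_1&=\frac{e^{-yx}}{2\pi v^2}\big[y\cosh y+(yx-1)\sinh y\big],\\
\rho_2&=2\rho_1+\frac{e^{-yx}}{2\pi v^2}\,y\sinh y\,\big[y(x^2-1)-2x\big].
\end{align*}
Up to misprints there, these are Eqs.~(37) and (38) of \cite{F}.

\medskip
To summarize, within the $\sigma$-model $\Phi_M$ is the mean logarithmic potential
of the eigenvalues of $S$, and the two-point function lists its moments. The
argument uses invariance under $S\to US$, which fails for symmetric $S$. It
therefore says nothing about systems with time-reversal invariance.

\section*{Appendix A: the $4\times4$ model suffices}

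Assume (I) only for $k=1$. Put $\tilde S=US$, with $U$ Haar distributed and
independent of $S$, so that $\tilde S$ is isotropic. By (\ref{gen}),
\[
\av{\frac{\det(1-A_1S)\det(1-B_1S^\dagger)}{\det(1-A_2S)\det(1-B_2S^\dagger)}}
\]
is the same for $S$ and $\tilde S$, for all small $M\times M$ matrices $A_j,B_j$.
Differentiating in $A_1$ and $B_1$ shows that $C$ is the same.

Now fix $\psi\in\mathbb C^M$, take $A_2=\psi\varphi^T$ and $B_2=\chi\psi^\dagger$,
and expand in $A_1,B_1,\varphi,\chi$. We find that $\av{|g(S)|^2h(S\psi)}$ is the
same for $S$ and $\tilde S$ whenever $g$ is a linear combination of minors
(including the constant $1$) and $h$ is a polynomial in $S\psi$ and its conjugate.
By uniform approximation $h$ may be any continuous function.

Let $X=1-\zeta S$, with $\zeta$ a number or a diagonal matrix, and let
$G(\epsilon)=\det(\epsilon+X^\dagger X)$ for $\epsilon>0$. By the Cauchy--Binet
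formula $G'(\epsilon)$ is a sum of terms $|g(S)|^2$. Therefore
\[
\frac{d}{d\epsilon}\ln G(\epsilon)
=G'(\epsilon)\int_{\mathbb C^M}e^{-\epsilon|\psi|^2-|X\psi|^2}\,\frac{d\psi}{\pi^M}
\]
has the same mean for $S$ and $\tilde S$. Integrate from $\epsilon=\infty$, where
$\ln G-M\ln\epsilon\to0$ uniformly, and let $\epsilon\downarrow0$ by monotone
convergence. Then $\av{\ln|\det(1-\zeta S)|^2}$ is the same for both, and by
(\ref{cayley}) so is $\rho_M$.

\section*{Appendix B: distinct couplings}

Let $\Gamma=\diag(\gamma_c)$ and write $K=\Gamma^{1/2}K_0\Gamma^{1/2}$. Let $S$ be
the scattering matrix of $K_0$, which we may take isotropic as before. In place of
(\ref{cayley}) we have
\[
\det(z-K)\det(1+S)=\det(z+i\Gamma)\det(1-\zeta S),\qquad
\zeta=\frac{i\Gamma-z}{i\Gamma+z}.
\]
Put $t_c=|\zeta_c|^2$ and $\xi_c=(1+t_c)/(1-t_c)$. For arbitrary couplings, (II)
holds with first term $|\sum_c(z+i\gamma_c)^{-1}|^2$ and with the $M$-th power in
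(\ref{J}) replaced by $\prod_c(\xi_c+\lambda)/(\xi_c+\lambda_1)$ \cite{FS,FSS}.

The series in (\ref{Cseries}) becomes
$L=\sum_nn^{-2}\langle|\Tr(S|\zeta|)^n|^2\rangle$, a continuous function of
$(t_c)\in[0,1]^M$. Again $L-J$ is harmonic for $q>0$. When $z$ tends to the real
axis or to infinity, all $t_c\to1$ and $J\to0$. By the maximum principle
$L-J=L(1,\dots,1)$. Varying the couplings, we obtain this identity on all of
$[0,1)^M$.

Now fix $z=u-iv$ at which the $x_c$ are distinct and exceed $1$. Choose
$0<r_0<\min_cr(x_c)$ and put $d_c=r_0/r(x_c)$. Apply Section~\ref{method} to the
isotropic matrix $S\diag(\sqrt{d_c})$. Its potential satisfies
$\Psi(r_0)=\av{\ln|\det(1-\zeta S)|^2}$, and its $m_n/n^2$ is the coefficient of
$t^n$ in $J$ at $t_c=td_c$.

With $t=1/r$ we have $\xi_c=-w_c$, where $w_c=(d_c+r)/(d_c-r)$. For $\lambda_1>1$
the pole in (\ref{res}) splits into $M$ simple poles $r=d_c\,r(\lambda_1)$. At the
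$c$-th pole, each factor $(w_b-\lambda)/(w_b-\lambda_1)$ with $b\ne c$ is
$O(1/r(\lambda_1))$. So for $n\ge M$ each residue is separately integrable against
$T$. Taking $r=d_c\,r(\lambda_1)$ as the integration variable in the $c$-th term
and using (\ref{key}), we get for $n\ge M$
\[
\int_0^1\Psi(r)\,r^{n-1}dr=\sum_{c=1}^M\int_0^{d_c}dr\,r^{n-1}\int_{-1}^1d\lambda\,
\frac{\F(\lambda,w_c)}{w_c-\lambda}\prod_{b\ne c}\frac{w_b-\lambda}{w_b-w_c}.
\]
An integrable function on $[0,1]$ is determined by its moments. Both integrands are
continuous at $r_0<\min_cd_c$, where $w_c=x_c$. Hence
$\av{\ln|\det(1-\zeta S)|^2}=\Phi(x_1,\dots,x_M)$.

For distinct $\gamma_c$ this holds at almost every $z$, and so
\[
\rho_M=\frac1{4\pi}\nabla^2\Big[\sum_c\ln|z+i\gamma_c|^2+\Phi\Big].
\]
The sum of the integrands in (\ref{noneq}) is $(-1)^{M-1}\prod_c(x_c-\lambda)$ times
the divided difference of $T(\lambda,\cdot)$ at $x_1,\dots,x_M$. Thus $\Phi$ stays
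smooth where some of the $x_c>1$ coincide. Near $z=-i\gamma_c$ we have
$\Phi=-\ln(x_c-1)+O(1)$, so the bracket is bounded and there is no point mass.

\end{document}
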